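\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assume}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rp}{\overline{\mathcal{R}}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{\LARGE\bf Distributed Stochastic Bandits with Delayed Contexts:\\
Optimal Regret with $\Theta(Md\log T)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
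\maketitle

\begin{abstract}
We study $M$ agents that share a $d$-dimensional linear contextual bandit for $T$ rounds and communicate through a server. The agents act on a forecast of the context and see the context itself only afterwards. Lin and Moothedath gave a protocol for this problem with regret bound $O(d\sqrt{MT}\log^2T)$ that transmits $O(M^{1.5}d^3)$ real numbers. We give a protocol with expected regret $O(d\sqrt{MT\log T})$ that transmits $O(Md\log T)$ \emph{bits}, counting both directions, whenever $T\ge M\log T$. The forecasts may be chosen adaptively, and the agents need no shared randomness. If also $T\ge81d^3$, both bounds are optimal up to absolute constants. Indeed, a protocol that sends fewer than $cMd\log T$ bits, and does not signal through silence, has worst-case regret $\Omega(Md\sqrt{T\log T})$, which is the rate of agents that never communicate. For protocols with real-valued messages and arbitrary timing, we show that our number of messages is optimal up to a factor $\log d$ when there are enough agents.
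\end{abstract}

\section{Introduction}
Many decisions must be taken before the circumstances that determine their outcome are known. A grower acts on a weather forecast and a trader on a market forecast, and each learns later what actually happened. Kirschner and Krause \cite{KK} modeled this as a linear bandit in which the learner is shown a distribution over contexts. When several learners face the same forecasts, pooling their rewards speeds up learning, and one would like to know how much communication the pooling requires.

Lin and Moothedath \cite{LM} posed this question for $M$ agents and a server. Their Theorem~1 states a regret of $O(d\sqrt{MT}\log^2T)$ at a cost of $O(M^{1.5}d^3)$ real numbers. As in the protocol of Wang et al.\ \cite{Wang} on which it builds, the cost is the product of $O(\sqrt M d)$ synchronizations, $M$ agents, and $d^2$ matrix entries. Costs that are nearly linear in $Md$ are known when the action set is fixed \cite{Wang,SZ} or is drawn independently from a known distribution \cite{Amani}. Those methods plan their exploration in advance, which is not possible when the forecasts are arbitrary.

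In this paper we determine the order of the communication cost for arbitrary forecasts. Our protocol rests on three ideas. First, all agents play the same action. Every agent then knows every Gram matrix, and no matrix is ever sent. This alone would leave $d\log T$ synchronizations of $d$ numbers per agent. Second, and most important, a synchronization concerns only \emph{one direction} of $\Rb^d$, in which the unshared information exceeds the shared information. Each agent sends one integer and receives one integer, and these integers have constant length on average. Third, the shared information is slowly discounted and the exploration bonus is quadratic. This gives the optimal logarithmic factor in the regret with a deterministic action rule, so the agents stay in agreement without common random numbers.

Our contributions are as follows.
\begin{itemize}
\item We give a protocol with regret $O(d\sqrt{MT\log T})$ that uses $O(Md\log T)$ bits (Theorem~\ref{thm:main}). The regret bound holds in expectation, and with high probability for the regret averaged over each round's context. Proposition~\ref{prop:realized} treats the unaveraged regret and explains why the distinction is needed.
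\item We prove that $\Omega(Md\log T)$ bits are needed to gain more than a constant factor from cooperation, and we give a lower bound in the cost measure of \cite{LM} as well (Theorem~\ref{thm:lower}). The closest earlier lower bound is $\Omega(Md)$ bits \cite{Amani}.
\item Together these results locate the communication threshold, and the minimax regret on each side of it, up to absolute constants (Corollary~\ref{cor:threshold}).
\end{itemize}

Section~\ref{sec:prob} defines the problem and Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:alg} contains the protocol and its analysis, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:con} some open questions.

\section{Problem Setting and Notations}\label{sec:prob}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\|z\|$ for the Euclidean norm, and $\|z\|_V^2=z^\top Vz$. The relation $W\preceq V$ means that $V-W$ is positive semidefinite. We let $\clip(r)$ be the point of $[0,1]$ closest to $r$. Logarithms, entropy $H$ and mutual information $I(\cdot\,;\cdot)$ use the natural base unless another base is shown.

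\subsection{Problem Setting: Distributed Linear Bandits with Delayed Contexts}
We use the model of \cite{LM}. There is a finite action set $\X$, a context set $\Cs$, a known feature map $(x,c)\mapsto\phi_{x,c}\in\Rb^d$, and an unknown parameter $\ts\in\Rb^d$. In round $t\in[T]$ the environment announces a distribution $\mu_t$ on $\Cs$ to all agents. It may choose $\mu_t$ using $\ts$ and the whole past. Each agent $i\in[M]$ picks an action $x_{t,i}$. A context $c_t$ is then drawn afresh from $\mu_t$, agent $i$ privately receives
\[
y_{t,i}=\langle\ts,\phi_{x_{t,i},c_t}\rangle+\eta_{t,i},
\]
and $c_t$ is shown to all agents. Let $\F_t$ be the history of the whole system up to and including the draw of $c_t$, but before the rewards of round $t$. The constants $\sigma,S,D>0$ below are known.

\begin{assume}\label{as:noise}
For all $t$, $i$ and $\alpha\in\Rb$, $\ \E[e^{\alpha\eta_{t,i}}\mid\F_t,\eta_{t,1},\dots,\eta_{t,i-1}]\le e^{\alpha^2\sigma^2/2}$.
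\end{assume}
\begin{assume}\label{as:bound}
We have $\|\ts\|\le S$. For all $t$, all $x$ and $\mu_t$-almost all $c$, $\ \|\phi_{x,c}\|\le D$ and $\langle\ts,\phi_{x,c}\rangle\in[0,1]$.
\end{assume}

Put $\psi_{x,\mu}=\E_{c\sim\mu}[\phi_{x,c}]$, and let $x_t^\star$ maximize $\langle\ts,\psi_{x,\mu_t}\rangle$. The realized regret and the context-averaged regret are
\[
\R(T)=\sum_{t,i}\langle\ts,\phi_{x_t^\star,c_t}-\phi_{x_{t,i},c_t}\rangle,
\qquad
\Rp(T)=\sum_{t,i}\langle\ts,\psi_{x_t^\star,\mu_t}-\psi_{x_{t,i},\mu_t}\rangle .
\]
They have the same expectation, and they coincide when every $\mu_t$ is a point mass.

The agents exchange messages with a server, without latency. A \emph{packet} is one integer or real number sent between the server and one agent. The number of packets is the cost measure of \cite{LM,Wang}. When messages are binary strings, $B(T)$ denotes their total length. In both measures a broadcast is charged $M$ times.

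A bit count can be evaded by encoding information in the arrival times of messages. We call a protocol \emph{scheduled} if an agent can always tell whether another bit is about to arrive. Formally, at each opportunity to communicate, the possibly empty string that an agent receives lies in a prefix-free set determined by that agent's earlier observations and random seed.

\section{Related Work}\label{sec:rel}
For arbitrary time-varying action sets, the standard distributed method is DisLinUCB \cite{Wang}, which applies the determinant test of \cite{APS} to decide when to exchange Gram matrices. The protocol of \cite{LM} combines it with the expected features of \cite{KK}, and the later extension \cite{LM2} has the same $O(M^{1.5}d^3)$ cost. The asynchronous protocol of \cite{He} and the finite-action protocols of \cite{Fan} also exchange Gram matrices. Sketching shortens the messages, but makes the regret depend on the spectral tail of the data \cite{Yang}. Several of these methods allow each agent its own private action sets. Ours does not: it uses the fact that $\mu_t$ is common to all agents, as it is in \cite{LM}.

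Lower costs are known under stronger assumptions. For a fixed action set, $\widetilde O(Md)$ packets suffice \cite{Wang}. When that set is the unit ball, Salgia and Zhao \cite{SZ} need only $O(d\log(MT))$ bits per agent. For action sets drawn independently from a known distribution, Amani et al.\ \cite{Amani} use $O(Md\log\log(MT))$ packets and prove a lower bound of $\Omega(Md)$ bits. Our lower bounds show that a doubly logarithmic dependence on $T$ is impossible for arbitrary forecasts.

For one agent, the rate $d\sqrt{T\log T}$ is not new. Li, Wang and Zhou \cite{LWZ} proved the lower bound, and the randomized reduction to online regression of Foster et al.\ \cite{FGMZ} yields an upper bound of this order.

We borrow several tools. Quantizing the difference from a common estimate appears in \cite{Mitra,SZ}. Removing a rank-one part of an information matrix is known in adaptive control as directional forgetting \cite{CS}. Discounted least squares is used for nonstationary bandits in \cite{Russac}, and quadratic bonuses appear in \cite{Hung,Quasi}. Our concentration argument is a form of the method of mixtures used in \cite{APS}. Our hard instances disclose the parameter one digit at a time, following the multiscale constructions of \cite{LWZ,Ruan}, and our charging of information to received bits extends the argument of \cite{Amani}.

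\section{Distributed Learning with Rank-One Synchronization}\label{sec:alg}
\subsection{Proposed Algorithm and Guarantee}
The parameters of the algorithm are
\begin{equation}\label{eq:par}
s=\frac{\sigma}{\sqrt M},\qquad
\lambda=\frac{ds^2}{S^2},\qquad
L=\log\Big(e+\frac{MTS^2D^2}{\sigma^2d^2}\Big),\qquad
\gamma=\frac{T}{T+L},\qquad
\kappa=s\sqrt{1+\frac TL}.
\end{equation}
Note that $L=\log(e+TD^2/(d\lambda))\ge1$ and $1-\gamma=s^2/\kappa^2$.

Agent $i$ keeps a private estimate $\theta_i$, which it updates from its own rewards by recursive least squares with a matrix $W$. All agents also keep a shared estimate $\hth$ with a matrix $V$. One should think of $W$ as the information that has not yet been shared and of $V$ as the information that has. Whenever $W$ exceeds $V$ in some direction, the agents move a rank-one matrix $zz^\top$ from $W$ to $V$ and tell the server how their private estimates differ from $\hth$ along $z$. We call this step an \emph{exchange}.

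Algorithm~\ref{alg:main} gives the details. In it, $\operatorname{rnd}(r)$ equals $\lfloor r\rfloor+1$ with probability $r-\lfloor r\rfloor$ and $\lfloor r\rfloor$ otherwise, using fresh private randomness. All ties are broken by a fixed rule.

\begin{algorithm}[ht]
\caption{Rank-one synchronization for linear bandits with delayed contexts}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $V=W=\lambda I$, $\ \hth=0$, and $\theta_i=0$ for all $i\in[M]$
\For{$t=1,\dots,T$}
\State All agents observe $\mu_t$ and play $x_t=\arg\max_{x\in\X}\E_{c\sim\mu_t}\big[\clip\big(\langle\hth,\phi_{x,c}\rangle+\kappa\|\phi_{x,c}\|^2_{V^{-1}}\big)\big]$\label{l:act}
\State Agent $i$ observes $y_{t,i}$ and $c_t$, and sets $\phi_t=\phi_{x_t,c_t}$
\State $W\gets W+\phi_t\phi_t^\top$, and then $\theta_i\gets\theta_i+W^{-1}\phi_t\,(y_{t,i}-\langle\theta_i,\phi_t\rangle)$\label{l:local}
\State $V\gets\gamma V$\label{l:disc}
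\While{$W\not\preceq V$}\Comment{one exchange}
\State Let $v$ minimize $\|v\|_V$ subject to $\|v\|_W=1$, and set $z=Wv/\sqrt2$
\State Agent $i$ sends the integer $a_i=\operatorname{rnd}\big(\langle z,\theta_i-\hth\rangle/\sigma\big)$ to the server
\State The server sends every agent the integer $b$ nearest to $M^{-1/2}\sum_ia_i$
\State $W\gets W-zz^\top$, $\ V\gets V+zz^\top$, and then $\hth\gets\hth+s\,b\,V^{-1}z$\label{l:shared}
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

By induction, $V$, $W$, $\hth$ and $x_t$ are functions of the forecasts, the contexts and the server's replies. Hence all agents compute the same values, and they know in advance when an exchange will occur. The server only adds and rounds, and does not need to see the contexts. An integer $a$ is transmitted as a sign bit followed by the Elias gamma code \cite{Elias} of $|a|+1$. This code is prefix-free and has length at most $2+2\log_2(1+|a|)$. In particular, the protocol is scheduled.

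\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:bound} hold, let $\delta\in(0,1)$, and put $\Lambda=dL+\log(4/\delta)$. Algorithm~\ref{alg:main} always sends at most $10MdL$ packets. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Rp(T)\le\Big(39\,\sigma\sqrt{M(1+T/L)}+12M\Big)\Lambda
\qquad\text{and}\qquad
B(T)\le204\,M\Lambda .
\end{equation}
With $dL+3$ in place of $\Lambda$, the same bounds hold for $\E[\R(T)]=\E[\Rp(T)]$ and for $\E[B(T)]$. In particular, for fixed $\sigma,S,D$, for $T\ge\max\{2,M\log T\}$ and for $\delta=1/(MT)$, the regret is $O(d\sqrt{MT\log T})$ and the communication cost is $O(Md\log T)$ bits.
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:analysis}.
\end{proof}

Under the condition $T>M$ used in \cite{LM}, the regret bound in \eqref{eq:main} is still $O(d\sqrt{MT}\log T)$. The packet count in \cite{LM} does not depend on $T$, but this gives it no advantage at long horizons. If $\log T\le\sqrt M$, Algorithm~\ref{alg:main} sends $O(M^{1.5}d)$ packets. If $\log T>\sqrt M$, each agent can run Algorithm~\ref{alg:main} alone, with $M=1$. This sends nothing and has total regret $O(Md\sqrt{T\log T})=O(d\sqrt{MT}\log^{3/2}T)$. So for every $T>M$ both bounds of \cite{LM} are improved at once.

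The high-probability bound in \cite{LM} is stated for the realized regret $\R(T)$. Its proof treats the $M$ context fluctuations of a round as separate martingale increments. This is valid when each agent draws its own context, but a common context makes them dependent. The next proposition covers both cases.

\begin{prop}\label{prop:realized}
Let $G(\sigma)$ denote the regret bound in \eqref{eq:main}.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} satisfies $\R(T)\le G(\sigma)+M\sqrt{2T\log(1/\delta)}$ with probability at least $1-2\delta$.
\item[(b)] A term of order $M\sqrt T$ is unavoidable. For $d=2$, $\sigma=S=D=1$ and any protocol, there is an instance with $\Pb[\R(T)\ge M\sqrt T/28]\ge1/100$.
\item[(c)] Suppose instead that each agent has its own fresh draw $c_{t,i}\sim\mu_t$, which replaces $c_t$ in its reward and regret, and that $\eta_{t,i}$ is $\sigma$-subgaussian given $c_{t,i}$ and everything drawn earlier. Run Algorithm~\ref{alg:main} with $\psi_{x,\mu_t}$ in place of every feature of round $t$ and with $\sigma'=\sqrt{\sigma^2+1/4}$ in place of $\sigma$. Then the communication bounds of Theorem~\ref{thm:main} hold, and with probability at least $1-2\delta$,
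\[
\R(T)\le G(\sigma')+\sqrt{2MT\log(1/\delta)} .
\]
The contexts $c_{t,i}$ never need to be observed.
\end{enumerate}
\end{prop}

By part (b), with a common context no protocol has $\R(T)=\widetilde O(d\sqrt{MT})$ with high probability for all $M<T$. A bound of that order can hold in expectation, for $\Rp(T)$, or for independent draws. We obtain the rate $d\sqrt{MT\log T}$ in all three senses.

\subsection{Regret and Communication Analysis}\label{sec:analysis}
Theorem~\ref{thm:main} follows from four lemmas. Lemma~\ref{lem:count} counts the exchanges, Lemma~\ref{lem:rls} is a standard least squares identity, and Lemmas~\ref{lem:noise} and~\ref{lem:shared} control the private and the shared estimates.

Let $V_t,W_t,\hth_t$ be the values at the start of round $t$, and put
\[
u_t=\|\phi_t\|^2_{W_t^{-1}},\qquad \Psi_t=\|\hth_t-\ts\|^2_{V_t}.
\]
Number the exchanges of the whole run $k=1,\dots,N$. Let $z_k,a_{k,i},b_k$ be the quantities of exchange $k$, and let $w_k=\|z_k\|^2_{V^{-1}}$, with $V$ taken just before that exchange. Write $\ell=\log(4/\delta)$, so that $\Lambda=dL+\ell$.

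\begin{lemma}\label{lem:count}
The matrices $V$ and $W$ remain positive definite, every loop terminates, and $W_t\preceq V_t$ for all $t$. Moreover,
\[
\sum_{k=1}^N\log(1+w_k)\le2dL,\qquad N\le5dL,\qquad\sum_{t=1}^T\log(1+u_t)\le5dL .
\]
\end{lemma}
\begin{proof}
In an exchange, $\|z\|^2_{W^{-1}}=\|v\|_W^2/2=1/2$. Hence $W-zz^\top\succeq W/2$, and $\det W$ is exactly halved. Since $W\not\preceq V$, we have $\|v\|_V<1$. By the Cauchy--Schwarz inequality,
\[
w_k\ge\frac{\langle z_k,v\rangle^2}{\|v\|_V^2}>\frac12 .
\]
Exchanges preserve $V+W$ and discounting decreases it. So at all times
\[
\operatorname{trace}(V+W)\le2d\lambda+TD^2\le d\lambda e^L .
\]
By the AM--GM inequality, $\log\det(V/\lambda)$ and $\log\det(W/\lambda)$ never exceed $dL$.

The quantity $\log\det(V/\lambda)$ starts at zero, and exchange $k$ raises it by $\log(1+w_k)$. Discounting lowers it by at most $Td\log(1+L/T)\le dL$ in total. Thus every partial sum of $\log(1+w_k)$ is at most $2dL$, and $N\le2dL/\log(3/2)\le5dL$. In particular the loops terminate, and their exit condition gives $W_t\preceq V_t$.

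Finally, the last value of $\log\det(W/\lambda)$ is $\sum_t\log(1+u_t)-N\log2$. Therefore $\sum_t\log(1+u_t)\le(1+5\log2)dL\le5dL$.
\end{proof}

\begin{lemma}\label{lem:rls}
Let $A$ be positive definite, let $f,\Delta\in\Rb^d$ and $\varepsilon\in\Rb$, and set $A_+=A+ff^\top$ and $\Delta_+=\Delta+A_+^{-1}f(\varepsilon-\langle f,\Delta\rangle)$. Then
\[
\|\Delta_+\|^2_{A_+}=\|\Delta\|_A^2+\varepsilon^2-\frac{(\varepsilon-\langle f,\Delta\rangle)^2}{1+\|f\|^2_{A^{-1}}}.
\]
\end{lemma}
\begin{proof}
Put $g=\langle f,\Delta\rangle$, $r=\varepsilon-g$ and $u=\|f\|^2_{A^{-1}}$. The Sherman--Morrison formula gives $f^\top A_+^{-1}f=u/(1+u)$. Hence
\[
\|\Delta_+\|^2_{A_+}=\|\Delta\|_A^2+g^2+2gr+\frac{r^2u}{1+u}=\|\Delta\|_A^2+(g+r)^2-\frac{r^2}{1+u}.\qedhere
\]
\end{proof}

Using the estimates just before exchange $k$, define the estimation errors and the rounding errors
\[
\xi_{k,i}=\frac{\langle z_k,\theta_i-\ts\rangle}{\sigma},\qquad
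\rho_{k,i}=a_{k,i}-\frac{\langle z_k,\theta_i-\hth\rangle}{\sigma},\qquad
\xi_k=\frac1{\sqrt M}\sum_i\xi_{k,i},\qquad
\rho_k=\frac1{\sqrt M}\sum_i\rho_{k,i}.
\]
The direction $z_k$ may depend on past noise, so we cannot treat $\xi_k$ as an error in a fixed direction. The next lemma bounds the \emph{sum} of the squared errors instead. The reason this works is that an exchange removes from the potential $\|\theta_i-\ts\|_W^2$ exactly the squared error that it reports.

\begin{lemma}\label{lem:noise}
With probability at least $1-3\delta/4$, all of the following hold:
\begin{equation}\label{eq:good}
\sum_k\xi_k^2\le6dL+2\ell,\qquad
\frac1M\sum_{k,i}\xi_{k,i}^2\le6dL+2\ell,\qquad
\sum_k\rho_k^2\le2dL+\ell .
\end{equation}
\end{lemma}
\begin{proof}
We show that each inequality fails with probability at most $e^{-\ell}=\delta/4$.

\emph{First inequality.} All agents use the same $W$ and $\phi_t$. So the average $\bar\theta=M^{-1}\sum_i\theta_i$ obeys the recursion in line~\ref{l:local} with noise $\bar\eta_t=M^{-1}\sum_i\eta_{t,i}$. By Assumption~\ref{as:noise}, $\bar\eta_t$ is $s$-subgaussian given $\F_t$.

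The potential $\|\bar\theta-\ts\|_W^2$ is nonnegative and starts at no more than $\lambda S^2=ds^2$. Exchange $k$ leaves $\bar\theta$ unchanged, so it lowers the potential by $\langle z_k,\bar\theta-\ts\rangle^2=s^2\xi_k^2$. By Lemma~\ref{lem:rls}, line~\ref{l:local} changes the potential by
\[
Q_t=\bar\eta_t^2-\frac{(\bar\eta_t-g_t)^2}{1+u_t},
\]
where $g_t=\langle\phi_t,\bar\theta-\ts\rangle$ is evaluated before the update. Therefore
\begin{equation}\label{eq:pot}
s^2\sum_k\xi_k^2\le ds^2+\sum_tQ_t .
\end{equation}
A Gaussian integral over an auxiliary variable $\zeta\sim\Nn(g_t,s^2u_t)$ gives
\[
\frac{\exp(Q_t/(2s^2))}{\sqrt{1+u_t}}
=\E_\zeta\exp\Big(\frac{\bar\eta_t^2-(\bar\eta_t-\zeta)^2}{2s^2}\Big)
=\E_\zeta\exp\Big(\frac{\zeta\bar\eta_t}{s^2}-\frac{\zeta^2}{2s^2}\Big).
\]
Both $g_t$ and $u_t$ are $\F_t$-measurable. By Fubini's theorem and subgaussianity, the right side has conditional mean at most one given $\F_t$. Hence the product of the left sides over $t\in[T]$ has mean at most one. Lemma~\ref{lem:count} gives $\prod_t\sqrt{1+u_t}\le e^{5dL/2}$, so \eqref{eq:pot} yields
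\[
\E\exp\Big(\frac12\sum_k\xi_k^2\Big)\le e^{d/2+5dL/2}\le e^{3dL}.
\]
Markov's inequality proves the first claim.

\emph{Second inequality.} Repeat the argument with $(\theta_i,\eta_{t,i},\sigma)$ in place of $(\bar\theta,\bar\eta_t,s)$, using $\lambda S^2\le d\sigma^2$. It gives $\E\exp(\frac12\sum_k\xi_{k,i}^2)\le e^{3dL}$ for each $i$. By convexity, $\E\exp(\frac1{2M}\sum_{k,i}\xi_{k,i}^2)\le e^{3dL}$. Markov's inequality applies again.

\emph{Third inequality.} Condition on the history before the rounding in exchange $k$. The variables $\rho_{k,i}$, $i\in[M]$, are then independent and centered, and each lies in an interval of length one. Hoeffding's lemma gives $\E e^{\alpha\rho_k}\le e^{\alpha^2/8}$. For an independent standard normal $\zeta$,
\[
\E e^{\rho_k^2}=\E e^{\sqrt2\,\zeta\rho_k}\le\E e^{\zeta^2/4}=\sqrt2 .
\]
Set $\rho_k=0$ for $k>N$ and iterate this conditional bound over $k\le5dL$. We get $\E\exp(\sum_k\rho_k^2)\le2^{5dL/2}\le e^{2dL}$, and Markov's inequality finishes the proof.
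\end{proof}

In the next lemma, the first term on the left will control the regret and the second will control the lengths of the messages.

\begin{lemma}\label{lem:shared}
On the event \eqref{eq:good},
\[
\frac1{\kappa^2}\sum_{t=1}^T\Psi_t+\sum_{k=1}^N\frac{b_k^2}{1+w_k}\le29\Lambda .
\]
\end{lemma}
\begin{proof}
Let $\rho_k'=b_k-M^{-1/2}\sum_ia_{k,i}$ be the server's rounding error, so that $|\rho_k'|\le1/2$. From the definitions,
\[
sb_k=\varepsilon_k-\langle z_k,\hth-\ts\rangle,\qquad\text{where }\ \varepsilon_k=s(\xi_k+\rho_k+\rho_k').
\]
Thus the update of $(V,\hth)$ in line~\ref{l:shared} has the form in Lemma~\ref{lem:rls}. It changes the potential $\|\hth-\ts\|_V^2$ by $\varepsilon_k^2-s^2b_k^2/(1+w_k)$. In round $t$, line~\ref{l:disc} lowers this potential by $(1-\gamma)\Psi_t=s^2\Psi_t/\kappa^2$. No other step affects it. The potential starts at no more than $ds^2$ and ends nonnegative. After division by $s^2$, the left side of the claim is therefore at most
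\[
d+\sum_k(\xi_k+\rho_k+\rho_k')^2
\le dL+3(6dL+2\ell)+3(2dL+\ell)+\frac34\cdot5dL\le29\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Regret:} For $f\in\Rb^d$ let $U_t(f)=\clip(\langle\hth_t,f\rangle+\kappa\|f\|^2_{V_t^{-1}})$. The Cauchy--Schwarz and AM--GM inequalities give
\[
|\langle\hth_t-\ts,f\rangle|\le\kappa\|f\|^2_{V_t^{-1}}+\frac{\Psi_t}{4\kappa}.
\]
Suppose that $\langle\ts,f\rangle\in[0,1]$. Clipping then moves a number towards $\langle\ts,f\rangle$ without crossing it, and leaves it within distance one. Since $V_t^{-1}\preceq W_t^{-1}$, we obtain
\begin{equation}\label{eq:index}
-\frac{\Psi_t}{4\kappa}\le U_t(f)-\langle\ts,f\rangle\le\min\big\{1,\,2\kappa\|f\|^2_{W_t^{-1}}\big\}+\frac{\Psi_t}{4\kappa}.
\end{equation}
Put $Z_t=\min\{1,2\kappa u_t\}$, and let $\E_t$ denote expectation given the history just before $c_t$ is drawn. We use the left side of \eqref{eq:index}, the choice of $x_t$ in line~\ref{l:act}, and the right side of \eqref{eq:index}, in that order:
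\begin{equation}\label{eq:step}
\langle\ts,\psi_{x_t^\star,\mu_t}\rangle
\le\E_t[U_t(\phi_{x_t^\star,c_t})]+\frac{\Psi_t}{4\kappa}
\le\E_t[U_t(\phi_t)]+\frac{\Psi_t}{4\kappa}
\le\langle\ts,\psi_{x_t,\mu_t}\rangle+\E_t[Z_t]+\frac{\Psi_t}{2\kappa}.
\end{equation}
We have $Z_t\le(1+2\kappa)\min\{1,u_t\}\le(1+2\kappa)\log_2(1+u_t)$. So Lemma~\ref{lem:count} gives $\sum_tZ_t\le5(1+2\kappa)dL/\log2$.

Since $Z_t\in[0,1]$, convexity gives $\E_t[e^{-Z_t}]\le\exp(-(1-e^{-1})\E_t[Z_t])$. Hence $\exp(\sum_t((1-e^{-1})\E_t[Z_t]-Z_t))$ has mean at most one. With probability at least $1-\delta/4$, therefore,
\begin{equation}\label{eq:Z}
\sum_t\E_t[Z_t]\le\frac{\sum_tZ_t+\ell}{1-e^{-1}}\le12(1+2\kappa)\Lambda .
\end{equation}
The events \eqref{eq:good} and \eqref{eq:Z} hold together with probability at least $1-\delta$. On their intersection, sum \eqref{eq:step} over rounds and agents and apply Lemma~\ref{lem:shared}:
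\[
\Rp(T)\le M\Big(12(1+2\kappa)+\frac{29}{2}\kappa\Big)\Lambda\le(39M\kappa+12M)\Lambda .
\]
This is the regret bound in \eqref{eq:main}, because $M\kappa=\sigma\sqrt{M(1+T/L)}$.

\textbf{Communication:} An exchange uses $2M$ packets, so Lemma~\ref{lem:count} bounds the number of packets by $10MdL$. For bits, note that $(1+|a|)^2\le2(1+w)(1+a^2/(1+w))$ for every $w\ge0$. Hence an integer $a$ sent in exchange $k$ has code length at most
\begin{equation}\label{eq:len}
3+\frac32\log(1+w_k)+\frac32\cdot\frac{a^2}{1+w_k}.
\end{equation}
By Lemma~\ref{lem:count}, the first two terms sum over $k$ to at most $18dL$. On the event \eqref{eq:good}, Lemma~\ref{lem:shared} now bounds the bits sent by the server by $M(18+\frac32\cdot29)\Lambda\le62M\Lambda$.

For the agents' messages, let $\bar a_k=M^{-1}\sum_ia_{k,i}$. Then $|\bar a_k|\le|b_k|+1/2$. Also, $a_{k,i}$ differs from $\xi_{k,i}+\rho_{k,i}$ by a number that does not depend on $i$, so the two have the same empirical variance over $i$. As $|\rho_{k,i}|\le1$,
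\[
\frac1M\sum_ia_{k,i}^2\le\bar a_k^2+\frac1M\sum_i(\xi_{k,i}+\rho_{k,i})^2\le2b_k^2+\frac52+\frac2M\sum_i\xi_{k,i}^2 .
\]
Divide by $1+w_k$ and sum over $k$. Lemmas~\ref{lem:count} and~\ref{lem:shared} and \eqref{eq:good} give
\[
\frac1M\sum_{k,i}\frac{a_{k,i}^2}{1+w_k}\le58\Lambda+\frac{25}2dL+12dL+4\ell\le82.5\,\Lambda .
\]
By \eqref{eq:len}, the agents send at most $M(18+\frac32\cdot82.5)\Lambda\le142M\Lambda$ bits. The total is at most $204M\Lambda$.

The algorithm does not depend on $\delta$. Integrating the tails in \eqref{eq:main} replaces $\Lambda$ by $dL+\log4+1\le dL+3$, which proves the bounds in expectation. Under the conditions of the last statement, $L=O(\log T)$ and $\log(4MT)\le L+O(\log(2d))$, so $\Lambda=O(dL)$. The regret is then $O(d\sqrt{MTL}+MdL)$, which is $O(d\sqrt{MT\log T})$ because $T\ge M\log T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realized}]
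We use the Azuma--Hoeffding inequality in the following form. A sum of $n$ martingale differences, each lying in a predictable interval of length $h$, exceeds $h\sqrt{(n/2)\log(1/\delta)}$ with probability at most $\delta$.

(a) The difference $\R(T)-\Rp(T)$ is such a sum with $n=T$ and $h=2M$.

(b) Let $\X=\Cs=\{\pm1\}$, let every $\mu_t$ be uniform, and let the noise be standard normal. Take $\phi_{x,c}=((2+xc)/4,\ x/2)$ and $\ts=(1/2,\pm\epsilon)$ with $\epsilon>0$ small. The optimal action is $\pm1$. With $X_t=\sum_ix_{t,i}$ we have
\[
\R(T)\ge R^\pm:=\frac18\sum_t(\pm M-X_t)c_t .
\]
First run the protocol with $\epsilon=0$, and let $Y=\max\{R^+,R^-\}=\frac18(M|\sum_tc_t|-\sum_tX_tc_t)$. The sum $\sum_tc_t$ has second moment $T$ and fourth moment at most $3T^2$, so H\"older's inequality gives $\E|\sum_tc_t|\ge\sqrt{T/3}$. The martingale $\sum_tX_tc_t$ has mean zero and second moment at most $M^2T$. Thus $\E Y\ge M\sqrt{T/192}$ and $\E Y^2\le M^2T/16$. By the Cauchy--Schwarz inequality,
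\[
\Pb[Y\ge\E Y/2]\ge\frac{(\E Y)^2}{4\,\E Y^2}\ge\frac1{48}.
\]
So for one of the two signs, $R^\pm\ge M\sqrt T/28$ with probability at least $1/96$. Fix that sign. The law of the history is continuous in $\epsilon$ in total variation, so the probability is at least $1/100$ for small $\epsilon>0$.

(c) Regard $\mu_t$ as an observed context with features $\psi_{x,\mu_t}$. These features satisfy Assumption~\ref{as:bound}. The noise becomes $\eta_{t,i}+\langle\ts,\phi_{x_t,c_{t,i}}-\psi_{x_t,\mu_t}\rangle$. Its second term is conditionally centered and lies in an interval of length one, so by Hoeffding's lemma Assumption~\ref{as:noise} holds with $\sigma'$. Theorem~\ref{thm:main} therefore applies. Finally, $\R(T)-\Rp(T)$ is a sum of martingale differences with $n=MT$ and $h=2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Results}
In this section $d\ge2$, $\sigma=S=D=1$, and the noise variables are independent standard normals. The protocol may use shared randomness, and the server may see the contexts. Put
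\[
p=d-1,\qquad J_\beta=\Big\lfloor\frac{\log(T/d^2)}{4\log\beta}\Big\rfloor\quad(\beta\ge3).
\]

\begin{theorem}\label{thm:lower}
The following statements hold, even if the contexts are fixed in advance and every $\mu_t$ is a point mass.
\begin{enumerate}
\item[(a)] Let $J_3\ge1$. Every protocol has an instance with $\E[\R(T)]\ge p\sqrt{MTJ_3}/102$.
\item[(b)] Let $J_3\ge1$. Every scheduled protocol with $\E[B(T)]\le MpJ_3/8$ on all instances has an instance with
\[
\E[\R(T)]\ge Mp\sqrt{TJ_3}/102 .
\]
\item[(c)] Let $3\le\beta\le\sqrt M$ and $J_\beta\ge1$. Every protocol that sends at most $MpJ_\beta/8$ packets in expectation on all instances, with arbitrary contents and timing, has an instance with
\[
\E[\R(T)]\ge\beta\sqrt{pMTJ_\beta}/51 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:lowerproof}.
\end{proof}

Part (a) is essentially the bound of \cite{LWZ} for $MT$ pulls. We include it because it follows from the same argument as part (b).

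\begin{cor}\label{cor:threshold}
There are absolute constants $c,C>0$ such that the following holds for all $d\ge2$, $M\ge1$ and $T\ge\max\{81d^3,M\log T\}$. Among scheduled protocols that send at most $B$ bits in expectation, the minimax expected regret is
\[
\Theta\big(Md\sqrt{T\log T}\big)\ \text{ if } B\le c\,Md\log T,
\qquad\quad
\Theta\big(d\sqrt{MT\log T}\big)\ \text{ if } B\ge C\,Md\log T .
\]
\end{cor}
\begin{proof}
In this range $J_3\ge1$, and both $J_3$ and $L$ are $\Theta(\log T)$. The two lower bounds are parts (b) and (a) of Theorem~\ref{thm:lower}. The first upper bound is Theorem~\ref{thm:main} applied to each agent alone, and the second is Theorem~\ref{thm:main} itself.
\end{proof}

Part (c) concerns the cost measure of \cite{LM}. Suppose a protocol guarantees regret $C_0d\sqrt{MT\log T}$. Take $\beta=C_1d$, and assume $M\ge\beta^2$ and $T\ge d^2\beta^4$. Then $J_\beta\ge\log T/(12\log\beta)$, and the bound in (c) exceeds the guarantee once $C_1$ is large in terms of $C_0$. So the protocol must send $\Omega(Md\log T/\log d)$ packets on some instance. In this range the packet count of Algorithm~\ref{alg:main} is optimal up to a factor $O(\log d)$, and no protocol with optimal regret has a cost independent of $T$.

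\subsection{Analysis}\label{sec:lowerproof}
We first describe the instances. Fix $\beta\ge3$ and $J=J_\beta$, so that $T\ge d^2\beta^{4J}$. Let $\omega=(\omega_{j,l})_{j\in[p],\,l\in[J]}$ be an array of independent uniform signs. Write $\omega_l$ for its $l$th column and $\omega_{<l}$ for the earlier columns. Set
\[
\vartheta^l=\frac1{\sqrt p}\sum_{r=1}^l\beta^{-r}\omega_r\in\Rb^p,\qquad\ts=\big(\tfrac12,\ \vartheta^J\big).
\]
Then $\|\vartheta^l\|\le1/2$ for all $l$, and $\|\ts\|\le1$.

The action set is $\X=\{\pm1\}^p$. A context is a triple $c=(l,A,\omega_{<l})$ with $l\in[J]$ and $A\subseteq[p]$. Let $x_A$ be $x$ with the coordinates outside $A$ set to zero. For a number $\epsilon>0$, define
\[
\phi_{x,c}=\big(\tfrac12-2h_l\langle x_A,\vartheta^{l-1}\rangle,\ \ h_lx_A\big),\qquad h_l=\epsilon\sqrt p\,\beta^l .
\]
This is a function of $x$ and $c$ alone. The mean reward is
\begin{equation}\label{eq:mean}
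\langle\ts,\phi_{x,c}\rangle=\frac14+h_l\langle x_A,\vartheta^J-\vartheta^{l-1}\rangle
=\frac14+\epsilon\sum_{j\in A}x_j\sum_{r=l}^J\beta^{l-r}\omega_{j,r}.
\end{equation}
The inner sum has the sign of $\omega_{j,l}$ and absolute value at least $1/2$. Therefore
\begin{equation}\label{eq:cost}
\text{the regret of action $x$ is at least }\ \epsilon\,\big|\{j\in A:x_j\ne\omega_{j,l}\}\big| .
\end{equation}

Time is divided into \emph{stages} of $n$ rounds, and the context is constant within a stage.
\begin{itemize}
\item For (a) and (b), $\beta=3$. There is one stage for each $l=1,\dots,J$, with $A=[p]$ and $n=\lfloor T/J\rfloor\ge T/(2J)$.
\item For (c), there is one stage for each pair $(l,j)$, in lexicographic order, with $A=\{j\}$ and $n=\lfloor T/(pJ)\rfloor\ge T/(2pJ)$.
\end{itemize}
Any remaining rounds repeat the last context. They have nonnegative regret, and we ignore them. We will always choose $\epsilon\le1/(9\sqrt n)$. In both cases this gives
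\[
\|h_lx_A\|\le\frac{p\sqrt{2J}\,\beta^J}{9\sqrt T}\le\frac{\sqrt{2J}}{9\beta^J}\le\frac14 .
\]
Hence $\|\phi_{x,c}\|\le1$ and the mean rewards lie in $[0,1/2]$, so Assumption~\ref{as:bound} holds. It suffices to bound the regret on average over $\omega$. We take all random seeds of the protocol to be drawn at the start, independently of $\omega$.

We need a bound on the information in the rewards that stays valid when the actions also depend on messages. It follows from a log-loss inequality of Kakade and Ng \cite{KN}, whose short proof we include.

\begin{lemma}\label{lem:info}
Let $\omega$ be a random vector with $\|\omega\|^2\le P$. For $k=1,\dots,K$, let $\mathcal H_k$ be a random element that determines vectors $f_1,\dots,f_k$ and numbers $Y_1,\dots,Y_{k-1}$. Suppose that $Y_k\sim\Nn(\langle f_k,\omega\rangle,1)$ given $(\omega,\mathcal H_k)$, and that $\sum_k\|f_k\|^2\le F$, where $P,F>0$ are constants. Then $\sum_kI(\omega;Y_k\mid\mathcal H_k)\le\sqrt{PF}$.
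\end{lemma}
\begin{proof}
Let $\varphi$ be the standard normal density and let $\alpha>0$. Put
\[
\pi_k(w)=\prod_{r\le k}\varphi(Y_r-\langle f_r,w\rangle),\qquad q_k=\E_{w\sim\Nn(0,I/\alpha)}[\pi_k(w)] .
\]
As a function of $Y_k$, the ratio $q_k/q_{k-1}$ is a probability density determined by $\mathcal H_k$. Using it in place of the true density of $Y_k$ given $\mathcal H_k$ can only increase the expected log-likelihood ratio that defines $I(\omega;Y_k\mid\mathcal H_k)$. Summing over $k$,
\[
\sum_kI(\omega;Y_k\mid\mathcal H_k)\le\E\log\frac{\pi_K(\omega)}{q_K}.
\]
Now fix all the data, change measure in $q_K$ to $w\sim\Nn(\omega,I/\alpha)$, and apply Jensen's inequality:
\[
\log q_K\ge\E_{w\sim\Nn(\omega,I/\alpha)}[\log\pi_K(w)]-\frac\alpha2\|\omega\|^2
=\log\pi_K(\omega)-\frac1{2\alpha}\sum_k\|f_k\|^2-\frac\alpha2\|\omega\|^2 .
\]
The choice $\alpha=\sqrt{F/P}$ proves the lemma.
\end{proof}

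\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Parts (a) and (b):} Let $m=M$ in (a) and $m=1$ in (b), and put $\epsilon=1/(9\sqrt{mn})$. Fix an agent $i$. We define a \emph{record}, which is a chronological list of observations that determines the agent's actions. In (a), the record consists of all seeds, the contexts, and the rewards of all agents. In (b), it consists of the seeds available to agent $i$, the contexts, its own rewards, and the strings it receives. Let $B_i$ be the total length of those strings in (b), and let $B_i=0$ in (a).

The first context of stage $l+1$ discloses $\omega_l$. We stop the record at the end of stage $J$ and append $\omega_J$ to it. Let $O_l$ be the record just before $\omega_l$ is disclosed. The complete record determines $\omega$, so it carries information $pJ\log2$ about $\omega$. We split this amount among the entries of the record by the chain rule.
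\begin{itemize}
\item The disclosure of $\omega_l$ contributes $H(\omega_l\mid O_l)=p\log2-I(\omega_l;O_l)$. The seeds and the other contexts contribute nothing.
\item A received string contributes at most its conditional entropy. Since the protocol is scheduled, Kraft's inequality bounds this by $\log2$ times its expected length. The total is at most $\E[B_i]$.
\item There are $mnJ$ rewards. By \eqref{eq:mean}, each equals $1/4+\langle f,\omega\rangle$ plus fresh noise, where $f\in\Rb^{pJ}$ is determined by the preceding record and $\|f\|^2\le\frac98\epsilon^2p$. By Lemma~\ref{lem:info} with $P=pJ$, they contribute at most $pJ\epsilon\sqrt{9mn/8}\le pJ/8$.
\end{itemize}
Adding the contributions and rearranging, we get
\begin{equation}\label{eq:budget}
\sum_{l=1}^JI(\omega_l;O_l)\le\frac{pJ}8+\E[B_i].
\end{equation}

Put $I_{j,l}=I(\omega_{j,l};O_l)$. The signs are independent, so $\sum_jI_{j,l}\le I(\omega_l;O_l)$. Each action of agent $i$ in stage $l$ is a function of $O_l$. By Pinsker's inequality, its $j$th coordinate differs from $\omega_{j,l}$ with probability at least
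\[
\frac12-\sqrt{I_{j,l}/2}\ \ge\ \frac38-I_{j,l}.
\]
By \eqref{eq:cost} and \eqref{eq:budget}, the expected regret of agent $i$ is at least $\epsilon n(pJ/4-\E[B_i])$. Sum over $i$ and use $\sum_i\E[B_i]\le MpJ/8$:
\[
\E[\R(T)]\ge\frac{\epsilon nMpJ}{8}=\frac{MpJ}{72}\sqrt{\frac nm}\ge\frac{Mp}{102}\sqrt{\frac{TJ}{m}} .
\]
This proves both parts.

\textbf{Part (c):} Put $\epsilon=\beta/(9\sqrt{Mn})$, which is at most $1/(9\sqrt n)$. Fix an agent $i$, a stage $(l,j)$, and all signs other than $\omega_{j,l}$. Consider an isolated copy of agent $i$. It enters the stage in the same state as agent $i$ and has the same seeds and noise variables, but it receives no packets during the stage. If agent $i$ receives no packet during the stage, the two take the same actions.

The contexts up to the end of the stage do not depend on $\omega_{j,l}$. By \eqref{eq:mean}, flipping $\omega_{j,l}$ changes each mean reward in stage $(l',j)$, $l'\le l$, by $2\epsilon\beta^{l'-l}$ in absolute value. It changes no other mean reward up to that time. Consider the history of the whole system before the stage, followed by the observations of the copy during the stage. By the chain rule, the Kullback--Leibler divergence between its laws under $\omega_{j,l}=+1$ and $\omega_{j,l}=-1$ is at most
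\[
\frac{2Mn\epsilon^2}{\beta^2-1}+2n\epsilon^2\le\frac2{81}\Big(\frac98+1\Big)\le\frac18 .
\]
By Pinsker's inequality the total variation distance is at most $1/4$. So in each round of the stage, on average over $\omega_{j,l}$, the copy plays $x_j\ne\omega_{j,l}$ with probability at least $3/8$.

Now average over the other signs. By \eqref{eq:cost}, the expected regret of agent $i$ in the stage is at least
\[
\epsilon n\Big(\frac38-\Pb[\text{agent $i$ receives a packet during the stage}]\Big).
\]
Summed over the $M$ agents and the $pJ$ stages, these probabilities are at most the expected number of packets, which is at most $MpJ/8$. Hence
\[
\E[\R(T)]\ge\frac{\epsilon nMpJ}4=\frac{\beta pJ\sqrt{Mn}}{36}\ge\frac{\beta\sqrt{pMTJ}}{51}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}
For distributed linear bandits with delayed contexts, $O(Md\log T)$ bits suffice to reach the centralized minimax regret $\Theta(d\sqrt{MT\log T})$. A scheduled protocol whose budget is smaller by a large enough constant factor does no better, in order, than agents who learn alone. The upper bound comes from synchronizing one direction at a time and from bounding the regret and the message lengths by a single potential.

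Some questions remain. Our matching lower bounds use $2^{d-1}$ actions, and we have not determined the best regret or communication cost for small action sets. A factor $\log d$ separates our upper and lower bounds on real-valued packets. It would also be useful to know whether the same bit count can be achieved on a network without a server, in which messages take time to travel between neighbors.

\begin{thebibliography}{99}
\bibitem{LM} J.~Lin and S.~Moothedath, ``Distributed stochastic bandit learning with delayed context observation,'' arXiv:2207.14391, 2022.
\bibitem{KK} J.~Kirschner and A.~Krause, ``Stochastic bandits with context distributions,'' in \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{Wang} Y.~Wang, J.~Hu, X.~Chen, and L.~Wang, ``Distributed bandit learning: Near-optimal regret with efficient communication,'' in \emph{International Conference on Learning Representations}, 2020. arXiv:1904.06309.
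\bibitem{SZ} S.~Salgia and Q.~Zhao, ``Distributed linear bandits under communication constraints,'' in \emph{International Conference on Machine Learning}, 2023. arXiv:2211.02212.
\bibitem{Amani} S.~Amani, T.~Lattimore, A.~Gy\"orgy, and L.~F. Yang, ``Distributed contextual linear bandits with minimax optimal communication cost,'' in \emph{International Conference on Machine Learning}, 2023. arXiv:2205.13170.
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011.
\bibitem{LM2} J.~Lin and S.~Moothedath, ``Distributed multi-task learning for stochastic bandits with context distribution and stage-wise constraints,'' arXiv:2401.11563, 2024.
\bibitem{He} J.~He, T.~Wang, Y.~Min, and Q.~Gu, ``A simple and provably efficient algorithm for asynchronous federated contextual linear bandits,'' arXiv:2207.03106, 2022.
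\bibitem{Fan} L.~Fan, R.~Zhou, C.~Tian, and C.~Shen, ``Federated linear bandits with finite adversarial actions,'' arXiv:2311.00973, 2023.
\bibitem{Yang} H.~Yang, H.~Xie, X.~Liu, and D.~Lian, ``Scaling federated linear contextual bandits via sketching,'' arXiv:2605.00500, 2026.
\bibitem{LWZ} Y.~Li, Y.~Wang, and Y.~Zhou, ``Nearly minimax-optimal regret for linearly parameterized bandits,'' in \emph{Conference on Learning Theory}, 2019. arXiv:1904.00242.
\bibitem{FGMZ} D.~J. Foster, C.~Gentile, M.~Mohri, and J.~Zimmert, ``Adapting to misspecification in contextual bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2107.05745.
\bibitem{Mitra} A.~Mitra, H.~Hassani, and G.~J. Pappas, ``Linear stochastic bandits over a bit-constrained channel,'' arXiv:2203.01198, 2022.
\bibitem{CS} L.~Cao and H.~Schwartz, ``A directional forgetting algorithm based on the decomposition of the information matrix,'' \emph{Automatica}, vol.~36, no.~11, 2000.
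\bibitem{Russac} Y.~Russac, C.~Vernade, and O.~Capp\'e, ``Weighted linear bandits for non-stationary environments,'' in \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{Hung} Y.-H. Hung, P.-C. Hsieh, X.~Liu, and P.~R. Kumar, ``Reward-biased maximum likelihood estimation for linear stochastic bandits,'' in \emph{AAAI Conference on Artificial Intelligence}, 2021.
\bibitem{Quasi} ``Linear contextual bandits with quasi-optimism,'' arXiv:2612.09742, 2026.
\bibitem{Ruan} Y.~Ruan, J.~Yang, and Y.~Zhou, ``Linear bandits with limited adaptivity and learning distributional optimal design,'' in \emph{ACM Symposium on Theory of Computing}, 2021. arXiv:2007.01980.
\bibitem{Elias} P.~Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Transactions on Information Theory}, vol.~21, no.~2, 1975.
\bibitem{KN} S.~M. Kakade and A.~Y. Ng, ``Online bounds for Bayesian algorithms,'' in \emph{Advances in Neural Information Processing Systems}, 2004.
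\end{thebibliography}
\end{document}
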